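# A Criterion for Fast Exact Implementation of Potential Function Decision Rules

Claude

*Autonomous unpublished manuscript*

**Abstract** — The nearest-neighbor and potential function rules cost about the same when implemented directly, but preprocessing reduces the first to logarithmic cost per decision in fixed dimension. Here we determine which potentials allow the second to be accelerated exactly. The dimension $d\ge2$ is fixed, and the potential $K$ is an analytic function of squared distance with $K'<0$. Programs are real computation trees with unlimited preprocessing and any finite set of tame (o-minimal) analytic operations, such as exp, log and roots. For almost every sample of $n$ points per class with a nonempty decision surface, $m$ decisions have worst-case cost $\Omega(mn)$ if $K'$ is transcendental, as it is for the exponential potential. The cost is $\Omega(mn/\log mn)$ whenever $K'$ is not rational. If $K'$ is rational, $n$ decisions take $O(n^{2-1/(9d)})$ operations, using log and arctan. The lower bounds need no hardness conjecture. They also hold for approximate methods whose cost stays bounded as the error tends to zero.

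*Keywords:* Nearest-neighbor rule; Potential functions; Decision surfaces; Algebraic complexity; Computational geometry

## 1. INTRODUCTION

The nearest-neighbor (n-n) rule$^{(1)}$ gives a test point the label of the closest sample. The potential function (pf) rule$^{(2)}$ sums a decreasing function $K$ of the squared distances to the samples of each class and selects the larger total. Srihari, Snabb and White$^{(3)}$ raised the question of the relative computational complexity of these rules in arbitrary dimension. They found the direct implementations comparable, and they studied samples for which the rules are identical, so that no potentials need be computed. This leaves open whether pf decisions for ordinary samples can be obtained without working on every pair of test point and sample.

In fixed dimension, an exact n-n decision takes $O(\log n)$ operations after preprocessing.$^{(4)}$ The fast methods for the exponential potential are approximate. They include the fast Gauss transform$^{(5)}$ and algorithms for the closely related softmax attention,$^{(6)}$ which have recently reached the known bounds for maximum inner product search.$^{(7)}$ Their costs all grow with the required accuracy. The quadratic lower bounds for these problems$^{(6,8,9)}$ assume the strong exponential time hypothesis and a dimension that grows with $n$.

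Here we give an unconditional answer for exact decisions in every fixed dimension $d\ge2$. For analytic $K$ with $K'<0$, in the real-number model of Section 2, $n$ test points can be classified at cost $O(n^{2-\delta})$ for some $\delta>0$ **if and only if $K'$ is rational**. The lower bound holds for almost every sample with a nonempty decision surface, and no amount of preprocessing removes it. For the exponential potential and large $n$, the number of special function evaluations must be a constant fraction of the number of pairs, however much arithmetic is performed.

The closest earlier result is that of Shamos and Yuval,$^{(10)}$ who showed that the mean distance among $n$ points requires quadratically many square roots. Their argument counts sheets of a Riemann surface. It concerns a numerical output and gives nothing for an entire potential. Our proof draws on parameter counting for preconditioned polynomials,$^{(11,12)}$ differentiation of programs,$^{(13)}$ the dimension count of Shoup and Smolensky,$^{(14)}$ Rabin's study of simultaneous sign tests,$^{(15)}$ and the barrier method.$^{(16)}$ Differentiation of programs has also been applied to attention in large dimension.$^{(17)}$ The new steps are an independence property of pf surfaces, valid for general $K$, and a way of extracting algebraic relations from a program that outputs only labels.

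## 2. THE TWO DECISION RULES

### Decision surfaces

Throughout, $d\ge2$, $n\ge2$, and $[x,y]=\|x-y\|^2$. The potential $K$ is real analytic on $(0,\infty)$ with $K'<0$. A *sample* is a vector

$$u=(a_1,\dots,a_n,b_1,\dots,b_n)\in\mathbb R^{2nd},$$

where the $a_j$ belong to class $C_1$ and the $b_j$ to class $C_2$. For $x$ different from the sample points, let

$$F(x,u)=\sum_j K([x,a_j])-\sum_j K([x,b_j]).\tag{1}$$

The pf rule chooses $C_1$ if $F>0$ and $C_2$ if $F<0$. Its decision surface is $D(u)=\{x\mid F(x,u)=0\}$. For the exponential potential $K(s)=e^{-\mu s}$ this surface is never empty, since $F$ has integral zero. The n-n rule instead compares $\min_j[x,a_j]$ with $\min_j[x,b_j]$.

### Implementation

Fix a finite list of *special functions*. Each has at most $k$ arguments, $k\ge1$, and is real analytic on a product of open intervals. A *program* for $m$ test points is a finite tree. Each internal node does one of the following:

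- loads a coordinate of a test point, or a real constant;
- applies $+,-,\times,\div$ or a special function to earlier values;
- branches three ways on the sign of an earlier value.

Each leaf labels all $m$ points. The *cost* is the depth of the tree. The *special cost* is the largest number of special function evaluations on a path. The tree and its constants may depend on $u$ in any way, so preprocessing and storage are free.

In this model the n-n rule costs $O(m\log n)$ for fixed $d$, by point location among the bisecting hyperplanes.$^{(4)}$ Direct implementation of the pf rule costs $O(mn)$ when $K$ is available.

A program has *tolerance* $\varepsilon\ge0$ on an open set $E\subset\mathbb R^d$ if, for a dense set of inputs $(x_1,\dots,x_m)\in E^m$, it reaches a leaf without an undefined operation and correctly labels each $x_i$ with $|F(x_i,u)|>\varepsilon$.

A pair of integers $(T,S)$ is *attainable* on $E$ if, for every $\varepsilon>0$, some program of tolerance $\varepsilon$ has cost at most $T$ and special cost at most $S$. In particular, the costs of an exact program are attainable, whatever it does with ties.

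### Tame special functions

We assume that the special functions are definable in one o-minimal expansion of $\mathbb R_{\rm an}$, the real field with restricted analytic functions. For example, $\mathbb R_{\rm an,exp}$ is o-minimal.$^{(18)}$ It permits exp, log, real powers, arctan, and the restriction to a bounded box of *any* function analytic near the closure of that box. The integer part and the unrestricted sine are excluded.

The following standard facts will be used.$^{(19)}$ Sets described by first-order formulas in definable data are definable and have finite cell decompositions. A definable set either has interior or is nowhere dense and of measure zero, and its boundary is nowhere dense. Elements can be chosen definably from a definable family of nonempty sets. Bounded definable functions of one variable have one-sided limits. A definable function on an open set is $C^2$ near generic points, where *generic* means outside a definable nowhere dense set.

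## 3. COMPLEXITY CONDITIONS

We study how the pf surface moves, at $m$ different places, when the sample moves. These velocities satisfy no polynomial relation of a specified kind, whereas a cheap program would force such a relation.

Let

$$\mathcal M=\{(x,u)\mid x\in D(u)\}.$$

Describe each sample point by its direction from $x$ and its potential at $x$. Since $K'<0$, this is an analytic change of coordinates. It identifies $\mathcal M$ with the product of $\mathbb R^d$, of $2n$ spheres of dimension $d-1$, and of a hyperplane section of an open box. Hence $\mathcal M$ is a *connected* analytic manifold. Sard's theorem for the projection $(x,u)\mapsto u$ shows that, for almost every $u$, the gradient $\nabla_xF$ vanishes nowhere on $D(u)$.

A *chart* consists of a splitting $x=(y,t)$, where $t$ is one coordinate or its negative, and bounded open boxes $U\subset\mathbb R^{2nd}$, $Y\subset\mathbb R^{d-1}$, $I\subset\mathbb R$ with rational corners. We require that $F$ be analytic with $F_t>0$ near the closure of $Y\times I\times U$, and that $F$ have a zero $t=\tau(y,u)\in I$ for every $(y,u)\in Y\times U$. There are countably many charts. Every point of $\mathcal M$ with $\nabla_xF\ne0$ lies in arbitrarily small ones.

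Superscripts on points denote coordinates. For $\mathbf y=(y_1,\dots,y_m)\in Y^m$, define the $m\times n$ matrix $J(\mathbf y,u)$ by

$$J_{ij}=\frac{\partial\tau(y_i,u)}{\partial a_j^1}=\frac{2w_j}{F_t},\qquad w_j=K'([x,a_j])\,(x^1-a_j^1),\tag{2}$$

where the right side is evaluated at $x=(y_i,\tau(y_i,u))$.

### Independence condition

**Lemma 1.** Let $g_1,\dots,g_p$ and $f_1,\dots,f_q$ be two families of real power series, each linearly independent over the field $\mathbb R(z)$. For all but countably many real $\beta$, the products $g_i(z)f_j(\beta z)$ are linearly independent over $\mathbb R(z)$.

*Proof.* Otherwise there is an $e$ such that the series $z^lg_i(z)f_j(\beta z)$, $0\le l\le e$, are dependent over $\mathbb R$ for infinitely many $\beta$. Their Taylor coefficients are polynomials in $\beta$, so all maximal minors of the coefficient matrix vanish identically. Thus there are polynomials $P_{ij}(\beta,z)$, not all zero, with

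$$\sum_i g_i(z)H_i(\beta,z)=0,\qquad H_i=\sum_jP_{ij}(\beta,z)f_j(\beta z).$$

The coefficient of any power of $\beta$ in $H_i$ is a *polynomial* in $z$. Independence of the $g_i$ therefore gives $H_i=0$ for every $i$. Choose $\beta\ne0$ with some $P_{ij}(\beta,\cdot)\ne0$ and replace $z$ by $z/\beta$. This contradicts independence of the $f_j$. Q.E.D.

We need two kinds of spaces of polynomials in the entries of an $m\times n$ matrix $(z_{ij})$. Let $\mathcal L$ be the space of linear forms in the first row. For $r\ge1$, let $\mathcal P_r$ be spanned by the monomials

$$\prod_{i=1}^m\prod_{j=1}^{n-1}z_{ij}^{e_{ij}}z_{in}^{\,r-e_{ij}},\qquad 0\le e_{ij}\le r.$$

Put $N=m(n-1)$. Then $\mathcal P_r$ has dimension $(r+1)^N$, and its members are homogeneous of degree $rN$.

**Lemma 2.** Suppose that either

(i) $\mathcal Q=\mathcal L$ and $K$ is not a polynomial, or

(ii) $\mathcal Q=\mathcal P_r$ and $1,K',\dots,(K')^r$ are linearly independent over the rational functions.

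In any chart, for almost every $u\in U$, no nonzero $Q\in\mathcal Q$ satisfies $Q(J(\mathbf y,u))=0$ for all $\mathbf y\in Y^m$.

*Proof.* Products of independent families of functions in separate variables are independent, so it suffices to take $m=1$. Let $Z_1,\dots,Z_q$ be the monomial basis of $\mathcal Q$. By homogeneity and (2), we must show that the functions $Z_e(w_1,\dots,w_n)$ are independent on the part of $D(u)$ in the chart.

We first construct one sample with this kind of independence. Put $f(z)=K'(1+z)$. There are $\beta_1,\dots,\beta_n$ for which the series

$$Z_e\big(f(\beta_1z),\dots,f(\beta_nz)\big),\qquad e=1,\dots,q,\tag{3}$$

are independent over $\mathbb R$. In case (ii), take $\beta_n=0$, note that $f(0)\ne0$, and apply Lemma 1 repeatedly. In case (i), take distinct positive $\beta_j$. Since $f$ has infinitely many nonzero coefficients, a relation would give $\sum_j\gamma_j\beta_j^l=0$ for infinitely many $l$, which forces all $\gamma_j=0$.

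Now replace each $\beta_jz$ in (3) by $\beta_jz+\theta z^2$. Some $q\times q$ minor of Taylor coefficients is a polynomial in $\theta$ that is nonzero at $\theta=0$. It is therefore nonzero for all large $\theta$. Choose such a $\theta$ with every $\alpha_j=\beta_j/\sqrt\theta$ in $(-2,2)$, and put $s=z\sqrt\theta$. The functions

$$Z_e\big(f(\alpha_1s+s^2),\dots,f(\alpha_ns+s^2)\big)\tag{4}$$

are then independent.

Let $h_j=(1-\alpha_j^2/4)^{1/2}$ and $a_j=(h_j,-\alpha_j/2,0,\dots,0)$. Let $b_j$ be the mirror image of $a_j$ in the hyperplane $x^1=0$. This sample satisfies the symmetry condition of Srihari *et al.*,$^{(3)}$ and $F$ vanishes on that hyperplane. On the line $x=(0,s,0,\dots,0)$ we have

$$w_j=-h_jf(\alpha_js+s^2),\qquad F_{x^2}=0,\qquad F_{x^1}=-4\sum_jh_jK'([x,a_j])>0.\tag{5}$$

The $Z_e$ are monomials, so (4) shows that the $Z_e(w)$ are independent on this line.

To pass to other samples, define

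$$L=F_{x^1}\frac{\partial}{\partial x^2}-F_{x^2}\frac{\partial}{\partial x^1},\qquad W=\det\big(L^{l-1}Z_e(w)\big)_{l,e=1}^q .$$

The field $L$ is tangent to every pf surface, and $W$ is analytic on $\mathcal M$. By (5), the line above is an integral curve of $L$. On it, $W$ is the Wronskian of independent analytic functions, so it is not identically zero.

Since $\mathcal M$ is connected, the zeros of $W$ have measure zero in $\mathcal M$. By Fubini's theorem, for almost every $u\in U$ there is a point of $D(u)$ in the chart at which $W\ne0$. A linear relation among the $Z_e(w)$ on that part of $D(u)$ would be preserved by $L$ and would make $W$ vanish there. Q.E.D.

### Dependence condition

A program need not compute $F$. It may compare different test points with one another, and the quantities it tests may be singular or vanish to high order on $D(u)$. We therefore work with the set of inputs that follow a path.

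Fix a chart and a *shape*, that is, a program whose constants form an unspecified vector $c$. Write $x_i=(y_i,t_i)$ and $\mathbf t=(t_1,\dots,t_m)$. Call a path $\pi$ *positive* if its leaf assigns all $m$ points to $C_1$.

Regard the instructions of a positive path as a straight-line computation. Let $O_\pi$ be the open set of $(\mathbf y,\mathbf t,c)$ for which every $x_i$ lies in $Y\times I$, every instruction is defined, and every test recorded by $\pi$ as positive or negative has that sign. Tests recorded as zero are ignored. On $O_\pi$ define the *barrier*

$$B_\pi=\sum v^2+\sum g^{-2}.\tag{6}$$

Here $v$ runs over all computed values, and $g$ runs over

- the divisors and the tested values recorded as nonzero;
- the differences between each argument of a special function and the finite endpoints of its interval;
- the differences between each $t_i$ and the endpoints of $I$.

Fix $c$ and a matrix $\Gamma$ with $n$ columns and one row for each constant. Consider all the $m\times n$ matrices

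$$-\big[(B_\pi)_{\mathbf t\mathbf t}\big]^{-1}(B_\pi)_{\mathbf tc}\,\Gamma\tag{7}$$

obtained as $(\mathbf y,\mathbf t)$ varies with $(\mathbf y,\mathbf t,c)\in O_\pi$ and with the inverse defined. Subscripts denote matrices of second derivatives. A finite-dimensional space $\mathcal Q$ of polynomials *annihilates* the shape if, for every positive $\pi$ and every $c$ and $\Gamma$, some nonzero member of $\mathcal Q$ vanishes on all these matrices.

**Theorem 1.** Suppose that, for every $u$ in a subset of $U$ of positive outer measure and every $\varepsilon>0$, the constants of the shape can be chosen to give tolerance $\varepsilon$ on $Y\times I$. If $\mathcal Q$ annihilates the shape, then for each $u$ in a set of positive measure there is a nonzero $Q\in\mathcal Q$ with $Q(J(\mathbf y,u))=0$ for all $\mathbf y\in Y^m$.

The proof is given in the Appendix.

### Necessary conditions

**Theorem 2.** Let $d,n\ge2$, let $K$ be analytic with $K'<0$, and fix a finite list of tame special functions of at most $k$ arguments. For almost every sample $u$, every open set $E$ meeting $D(u)$, and every $m\ge1$, each pair $(T,S)$ attainable on $E$ satisfies

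(i) $T\ge n$, if $K$ is not a polynomial;

(ii) $T\ge\gamma\,mn/\log(mn)$, if $K'$ is not rational, where $\gamma>0$ depends only on $k$;

(iii) $S\ge m(n-d-1)/(k^2+k+1)$, if $K'$ is not algebraic.

*Proof.* Discard the null set of samples for which $\nabla_xF$ has a zero on $D(u)$. Then $F$ takes both signs on $E$. For small $\varepsilon$ a program must produce all $2^m$ labelings, so $3^T\ge2^m$ and

$$T\ge m/2.\tag{8}$$

Suppose one of the assertions fails on a set of positive outer measure. By countability, we may fix $m,T,S$ and a chart so that $(T,S)$ violates the assertion and is attainable on $Y\times I$ for a set of $u\in U$ of positive outer measure.

There are finitely many shapes within these costs, and a program of tolerance $\varepsilon$ also has every larger tolerance. For each such $u$, one shape therefore serves for all $\varepsilon$. We may thus fix a shape satisfying the hypothesis of Theorem 1. It remains to show that it is annihilated by a space to which Lemma 2 applies, since this gives a contradiction.

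*Case (i).* A path loads at most $T$ constants, so $(B_\pi)_{\mathbf tc}$ has at most $T$ nonzero columns, in fixed positions. The first row of (7) lies in the span of the corresponding rows of $\Gamma$. If $T<n$, a nonzero linear form vanishes on this span. Hence $\mathcal L$ annihilates the shape.

*Case (ii).* By (6) and (8), each barrier can be computed in at most $\ell=O(T)$ instructions. The implied constants here depend only on $k$. Replace the first and second partial derivatives of each instruction, with respect to its own arguments, by indeterminates. There are at most $p=O(T)$ of these.

By the chain rule and induction, the first and second derivatives of the $l$th value with respect to $(\mathbf t,c)$ are polynomials in the indeterminates, of degrees at most $l$ and $2l$ respectively. By Cramer's rule, the matrix (7) multiplied by $\det(B_\pi)_{\mathbf t\mathbf t}$ has polynomial entries of degree at most $2\ell m$.

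Substituting these entries maps $\mathcal P_1$ linearly into a space of dimension at most $(2\ell mN+1)^p$. By homogeneity, any member of the kernel vanishes on all the matrices (7). The kernel is nonzero if

$$N>p\log_2(2\ell mN+1).\tag{9}$$

When $T\le mn$, the right side is $O(T\log(mn))$, whereas $N\ge mn/2$. For small enough $\gamma$, failure of (ii) therefore implies (9), and $\mathcal P_1$ annihilates the shape.

*Case (iii).* This time take as indeterminates the $md$ input coordinates, together with the value and the first and second partial derivatives of each *special* instruction. Their number is at most

$$p=md+(k^2+k+1)S.$$

Fix $c$ and $\Gamma$. By the rules of differentiation, every computed value and its first and second derivatives are quotients of polynomials in these indeterminates. Their degrees are bounded in terms of the shape alone, and their denominators are nonzero at the values arising from points of $O_\pi$.

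Thus (7), multiplied by a nonzero scalar, is a matrix of polynomials of degree at most some $\Delta$ depending only on the shape. Substitution maps $\mathcal P_r$, of dimension $(r+1)^N$, into a space of dimension at most $(\Delta rN+1)^p$. Failure of (iii) means that $p<N$. So $\mathcal P_r$ annihilates the shape for large $r$. Since $K'$ is not algebraic, Lemma 2 applies for every $r$. Q.E.D.

The special cost of a program never exceeds its cost. For fixed $d$, (iii) and (8) therefore give $T=\Omega(mn)$ when $K'$ is transcendental.

**Corollary 1.** Let the sample be part of the input. Suppose that for every $\varepsilon>0$ a program with costs at most $(T,S)$ meets the tolerance requirement on all inputs with rational coordinates at which (1) is defined. Then $(T,S)$ satisfies (i)–(iii).

*Proof.* A chart exists near any mirror-symmetric sample with all $a_j^1>0$, by the computation in (5). In this chart, the inputs handled properly form a definable dense set, whose complement has measure zero. Fubini's theorem for $\varepsilon=1,1/2,1/3,\dots$ shows that $(T,S)$ is attainable on $Y\times I$ for almost every $u\in U$. Q.E.D.

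**Corollary 2.** Consider the softmax attention outputs

$$\frac{\sum_jv_je^{q_i\cdot p_j}}{\sum_je^{q_i\cdot p_j}},\qquad i=1,\dots,m,$$

for queries $q_i\in\mathbb R^3$, $2n$ keys $p_j\in\mathbb R^3$ and values $v_j=\pm1$. Suppose they are computed, using arithmetic, tests and finitely many tame functions of one variable, either exactly or to arbitrary accuracy at a cost independent of the accuracy. Then at least $m(n-3)/3$ special function evaluations are needed in the worst case.

*Proof.* Take $d=2$ and $K(s)=e^{-s}$. Use the queries $(x_i,1)$. For each sample point $a$, use the key $(2a,-\|a\|^2)$, with value $+1$ in $C_1$ and $-1$ in $C_2$. The $i$th output is $F(x_i,u)$ divided by a positive number at most $2n$. Testing the signs of outputs with error at most $\varepsilon/(2n)$ gives tolerance $\varepsilon$. Apply (iii) with $k=1$. Q.E.D.

## 4. FAST IMPLEMENTATION

We now show that the potentials excluded from Theorem 2(ii) do have subquadratic implementations. The method of grouping the data and evaluating polynomials by matrix multiplication is known from other problems.$^{(20)}$ It rests on Coppersmith's theorem:$^{(21)}$ for every $\delta>0$, a $\nu\times h$ matrix and an $h\times\nu$ matrix with $h\le\nu^{0.17}$ can be multiplied in $O(\nu^{2+\delta})$ arithmetic operations.

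Fix $d$ and take $m=n$. Let $P,Q$ be real or complex polynomials of degree at most $\rho=O(\log n)$, where $Q$ has no zero in $(0,\infty)$. Put $s_{ij}=[x_i,a_j]>0$. The following algorithm computes $\sum_jP(s_{ij})/Q(s_{ij})$ and $\prod_jQ(s_{ij})$ for all $i$.

**Algorithm 1. Rational Sums and Products**

1(a) [form groups]. Set $g=\lceil n^{1/(8d)}\rceil$ and $\nu=\lceil n/g\rceil$. Divide the $a_j$ into $\nu$ groups $G$ of at most $g$ points.

1(b) [expand]. For each $G$, find the coefficients of the polynomials

$$Q_G(x)=\prod_{a\in G}Q([x,a]),\qquad P_G(x)=Q_G(x)\sum_{a\in G}\frac{P([x,a])}{Q([x,a])}.$$

They are combinations of $h\le(2\rho g+1)^d$ fixed monomials.

1(c) [evaluate]. Divide the test points into at most $g$ blocks of at most $\nu$ points. For each block, multiply its matrix of monomial values by the two $h\times\nu$ coefficient matrices.

1(d) [combine]. For each $i$, return $\sum_GP_G(x_i)/Q_G(x_i)$ and $\prod_GQ_G(x_i)$.

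Since $h\le n^{1/8+o(1)}$, step 1(b) and the monomial values cost at most $n^{5/4+o(1)}$ by ordinary multiplication. For large $n$ we have $h\le\nu^{0.17}$, so the matrix products cost $O(g\nu^{2+\delta})$. Step 1(d) costs $O(n\nu)$. With $\delta$ small, the total is $O(n^{2-1/(9d)})$.

**Theorem 3.** Fix $d\ge2$, an analytic potential with $K'<0$, and a finite list of tame special functions that includes log and arctan. The following are equivalent:

(i) $K'$ is a rational function;

(ii) for some $\delta>0$, exact pf classification of $n$ test points costs $O(n^{2-\delta})$ for every sample of $n$ points per class, with free preprocessing;

(iii) the same task costs $O(n^{2-1/(9d)})$ with the sample given as input and no preprocessing.

*Proof.* Clearly (iii) implies (ii). Since charts exist, the samples with $D(u)\ne\emptyset$ include an open set. Hence (ii) implies (i) by Theorem 2(ii).

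Assume (i). Integration by partial fractions expresses $K$ as a fixed linear combination of three kinds of terms:

- a rational function with no pole in $(0,\infty)$;
- terms $\log Q(s)$, with $Q$ a polynomial positive on $(0,\infty)$;
- terms $\arctan(ps+q)$ with $p\ne0$.

Algorithm 1 sums the rational term directly. It sums a logarithmic term by computing $\prod_jQ(s_{ij})$, after which one logarithm per test point suffices.

The sum $\theta_i=\sum_j\arctan(ps_{ij}+q)$ is an argument of the nonzero complex number

$$\prod_j\big(1+\sqrt{-1}\,(ps_{ij}+q)\big).$$

Algorithm 1 and at most one arctangent therefore determine $\theta_i$ modulo $\pi$. To find the missing multiple of $\pi$, observe that $\arctan(ps+q)$ is an analytic function of $w=1/(1+s)$ on the closed interval $[0,1]$. By Bernstein's approximation theorem, it lies within $1/n$ of a polynomial in $w$ of degree $O(\log n)$. Another use of Algorithm 1 gives $\theta_i$ with error at most $1<\pi/2$. A binary search among $O(n)$ multiples of $\pi$ then determines $\theta_i$ exactly.

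Repeating the computation for the $b_j$ gives every $F(x_i,u)$, and $n$ sign tests finish the task. Q.E.D.

## 5. RESULTS AND DISCUSSION

The table gives worst-case costs in the model of Section 2, for fixed $d\ge2$, with exp, log, square root and arctan available. The lower bounds hold for almost every sample with a nonempty pf surface.

| Rule | One decision | $n$ decisions |
|---|---|---|
| n-n | $O(\log n)$ | $O(n\log n)$ |
| pf, $K=1/(1+s)$ or $-\log s$ | $\Theta(n)$ | $O(n^{2-1/(9d)})$ |
| pf, $K=s^{-1/2}$ or $(1+s)^{-1/2}$ | $\Theta(n)$ | $\Omega(n^2/\log n)$ and $O(n^2)$ |
| pf, $K=e^{-\mu s}$ or $e^{-\mu\sqrt s}$ | $\Theta(n)$ | $\Theta(n^2)$ |

For the exponential potential, direct implementation is thus optimal up to a constant factor. This holds for every $\mu>0$, although the rule tends to the n-n rule as $\mu\to\infty$. The criterion also separates the logarithmic potential, whose field in the plane has a fast exact algorithm,$^{(22)}$ from the Coulomb potential in space.

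Two of the hypotheses cannot be dropped. When $d=1$, a nonzero exponential sum (1) has at most $2n-1$ zeros, and binary search implements the rule. When the n-n and pf rules are identical,$^{(3)}$ the n-n algorithm does so. Theorem 2 shows that the samples admitting any comparable shortcut form a null set.

The lower bounds concern deterministic programs, unit-cost real operations and worst-case test points. They show that the subquadratic approximation methods cannot have costs independent of the accuracy. The proof gives no estimate of the tolerance at which the bounds take effect, so it gives no lower bound at a prescribed accuracy. Finding such an estimate, and removing the logarithm from Theorem 2(ii), remain open.

## APPENDIX

We first record a standard consequence of cell decomposition.

**Lemma 3.** Let $V$ be an open box.

(a) If $Z\subset V\times(0,1)$ is definable and nowhere dense, then for generic $v$ we have $(v,\eta)\notin Z$ for all small $\eta$.

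(b) Let $f$ be a bounded definable map on $V\times(0,1)$, and put $f_0=\lim_{\eta\to0}f(\cdot,\eta)$. For generic $v$, we have $\partial_vf(v,\eta)\to\partial_vf_0(v)$.

*Proof.* In a cell decomposition of $V\times(0,1)$, the lowest cell above an open cell of $V$ has the form $0<\eta<\psi(v)$, with $\psi$ continuous and positive. A generic $v$ therefore has a box neighborhood $V'$ such that some $V'\times(0,\eta_0)$ lies in one open cell. A decomposition compatible with $Z$ gives (a).

For (b), choose the decomposition so that, on each open cell, $f$ is $C^2$ and each $\partial^2f_i/\partial v_j^2$ has constant sign. Along a coordinate segment through $v$, the functions $f_i(\cdot,\eta)$ with $\eta<\eta_0$ are then all convex or all concave. Pointwise convergence of such functions implies convergence of their derivatives wherever the limit is differentiable. The limit is definable, so it is differentiable at generic $v$. Q.E.D.

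### Proof of Theorem 1

*Choice of constants.* The statement that $c$ gives tolerance $\varepsilon$ on $Y\times I$ for the sample $u$ is first-order in definable data. The set of $u$ for which suitable constants exist for every $\varepsilon$ is thus definable. It is not null, so it contains an open box, which we again call $U$. Choose constants $c=c(u,\varepsilon)$ definably for $u\in U$ and $0<\varepsilon<1$.

*The positive region.* Fix $u,\varepsilon$. For a positive path $\pi$, let $A_\pi$ be the interior of the set of inputs in $(Y\times I)^m$ that follow $\pi$. These sets are disjoint. Let $A$ be their union, and put $B=B_\pi$ on $A_\pi$.

Let $O_\pi(c)$ be the slice of $O_\pi$ at $c$. Near a point of $A_\pi$, the tests recorded as zero vanish identically. By analyticity, they vanish on the whole connected component of $O_\pi(c)$ containing that point. Hence $A_\pi$ is a union of components of $O_\pi(c)$, and is closed in $O_\pi(c)$.

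Write $A_{\mathbf y}=\{\mathbf t\mid(\mathbf y,\mathbf t)\in A\}$. The sublevel sets of $B$ in $A_{\mathbf y}$ are compact. Indeed, take a sequence on which $B$ is bounded, and pass to a subsequence with one path $\pi$ and convergent $\mathbf t$. By (6), all computed values stay bounded and all the quantities $g$ stay away from zero. Induction along $\pi$ shows that every instruction is defined at the limit and that the recorded nonzero signs persist. The limit is therefore in $O_\pi(c)$, and so in $A_\pi$.

The tolerance condition and continuity give $F(x_i,u)\ge-\varepsilon$ throughout $A$, for every $i$. Let

$$G=\{(\mathbf y,\mathbf t)\mid x_i\in Y\times I\text{ and }F(x_i,u)>\varepsilon\text{ for all }i\}.$$

A dense subset of $G$ follows positive paths. The input set of each path is definable and has nowhere dense boundary, so $G\setminus A$ is nowhere dense. By Fubini's theorem and Lemma 3(a), for generic $(\mathbf y,u)$ and all small $\varepsilon$,

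$$G_{\mathbf y}\subset\overline{A_{\mathbf y}}.\tag{10}$$

*Recovery of the surface.* For $\lambda\in(1,2)^m$ and $0<\eta<1$, choose definably a minimizer $\mathbf t^{\varepsilon,\eta}(\lambda,\mathbf y,u)$ of

$$\lambda\cdot\mathbf t+\eta B$$

on $A_{\mathbf y}$. It exists by compactness of the sublevel sets. If $A_{\mathbf y}$ is empty, use a fixed point of $I^m$ instead. Define

$$\mathbf t^\varepsilon=\lim_{\eta\to0}\mathbf t^{\varepsilon,\eta},\qquad \mathbf t^0=\lim_{\varepsilon\to0}\mathbf t^\varepsilon.$$

Since $B\ge0$, every $\mathbf t\in A_{\mathbf y}$ satisfies $\lambda\cdot\mathbf t^{\varepsilon,\eta}\le\lambda\cdot\mathbf t+\eta B(\mathbf t)$. Thus $\mathbf t^\varepsilon$ minimizes $\lambda\cdot\mathbf t$ on $\overline{A_{\mathbf y}}$ whenever this set is nonempty.

Put $\tau_i=\tau(y_i,u)$ and $\delta=\varepsilon/\min F_t$, the minimum being over the closed chart. Every point of $\overline{A_{\mathbf y}}$ has $t_i\ge\tau_i-\delta$. For generic $(\mathbf y,u)$ and small $\varepsilon$, (10) shows that this set contains the point with coordinates $\tau_i+2\delta$. Hence

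$$\sum_i\lambda_i\,(t_i^\varepsilon-\tau_i+\delta)\le6m\delta,$$

and every summand is nonnegative. It follows that

$$t_i^0=\tau(y_i,u)\quad\text{for generic }(\lambda,\mathbf y,u).\tag{11}$$

*Derivatives.* Write $\mathbf a=(a_1^1,\dots,a_n^1)$. Near a generic $(\lambda,\mathbf y,u,\varepsilon,\eta)$ with $A_{\mathbf y}\ne\emptyset$, the constants and the minimizer are $C^1$, and the minimizer belongs to a fixed path $\pi$. Since $A_{\mathbf y}$ is open,

$$\lambda+\eta\,(B_\pi)_{\mathbf t}\big(\mathbf y,\mathbf t^{\varepsilon,\eta},c(u,\varepsilon)\big)=0.$$

Differentiation in $\lambda$ shows that $(B_\pi)_{\mathbf t\mathbf t}$ is invertible. Differentiation in $\mathbf a$ then shows that $\partial_{\mathbf a}\mathbf t^{\varepsilon,\eta}$ is the matrix (7), with $\Gamma=\partial_{\mathbf a}c(u,\varepsilon)$.

Both $c$ and $\Gamma$ depend only on $(u,\varepsilon)$. Fix a norm on $\mathcal Q$. For each positive $\pi$, choose $Q_{\pi,u,\varepsilon}\in\mathcal Q$ of norm one that vanishes on the corresponding matrices (7). Where $c$ is not differentiable, choose any member of norm one. At the generic parameter values just considered,

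$$\prod_\pi Q_{\pi,u,\varepsilon}\big(\partial_{\mathbf a}\mathbf t^{\varepsilon,\eta}\big)=0.$$

The exceptional parameter set is definable and does not depend on these choices.

*Passage to the limit.* Let $\eta\to0$. By Lemma 3,

$$\prod_\pi Q_{\pi,u,\varepsilon}\big(\partial_{\mathbf a}\mathbf t^{\varepsilon}\big)=0\tag{12}$$

for generic $(\lambda,\mathbf y,u,\varepsilon)$ with $A_{\mathbf y}\ne\emptyset$. Now apply Lemma 3 to $\varepsilon$ and use (10) and (11). For generic $(\lambda,\mathbf y,u)$, equation (12) holds for all small $\varepsilon$, and

$$\partial_{\mathbf a}\mathbf t^\varepsilon\to J(\mathbf y,u).$$

For almost every $u\in U$, these conclusions hold for a dense set of $(\lambda,\mathbf y)$. Fix such a $u$. The unit sphere of $\mathcal Q$ is compact and there are finitely many paths. So there is a sequence $\varepsilon_l\to0$ along which each $Q_{\pi,u,\varepsilon_l}$ converges to a polynomial $Q_\pi$ of norm one. From (12),

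$$\prod_\pi Q_\pi\big(J(\mathbf y,u)\big)=0$$

for a dense set of $\mathbf y$, and hence on all of $Y^m$. The factors are analytic and $Y^m$ is connected, so one of them vanishes identically. Q.E.D.
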